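# Input-Observer-Based Leader-Follower Tracking under Bounded Noise and Input Rates: A Tight Polylogarithmic Law for Large Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed input observers allow followers to reconstruct the input that drives their leader. This paper determines how tightly a large formation can be held by such observers, or by any other deterministic controller. The agents are integrator chains of order $m\ge1$ on a connected undirected graph whose farthest follower is $D$ hops from the leader. The leader's input and the followers' disturbances are unknown and change at rate at most $w$. The followers' inputs may change at rate at most $Kw$. Only relative positions of neighbors are measured, with error at most $\varepsilon$. Communication is noise-free and its speed is not limited.

For $3\le K\le c\log D$, we prove that on every such graph the least worst-case asymptotic error between neighbors is of order
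$$\varepsilon\,(\log D)^{m+1}/K^{m},$$
where $c$ and the implied constants depend only on $m$. A distributed controller built on a multiscale input observer attains this order, given $w,\varepsilon,K,D$ and a common clock. The lower bound holds even for centralized controllers that know the leader's motion. We also prove that every linear controller that meets the rate limit asymptotically has an error of at least $c\,\varepsilon D^{c/K}/K$.

## 1. Introduction

In a leader-follower multi-agent system (MAS), a group of followers must reproduce the motion of a leader that most of them cannot sense. Distributed observers are a standard way to supply the missing information (Hong et al., 2008). Yan and Fang (2019a) proposed that followers should estimate the leader's *input*. Assuming that this input has a bounded rate of change, they obtained asymptotic tracking for first- and second-order agents from exact measurements. Disturbances were added in Yan and Fang (2019b). Aldana-López et al. (2025) estimate derivatives of any order from the leader's position and give noise bounds for a fixed graph.

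These results leave open what happens as the network grows. A follower that locates the leader through many noisy links cannot know the leader's position accurately. It may still hope to keep an accurate spacing from its neighbors, and this is what collision avoidance requires. Two lines of research bear on the question.

- *String stability and coherence.* Limitations of linear local feedback are established in Seiler et al. (2004), Bamieh et al. (2012) and Tegling and Sandberg (2018). Farnam and Sarlette (2018) treat identical nonlinear controllers for double integrators. They show that the peak spacing error grows at least linearly with the length of the chain if messages travel at a fixed speed. This obstruction disappears with arbitrarily fast communication and exact sensors. They conjecture that impossibility persists for reasonable continuous-time controllers.

- *Gradient clock synchronization.* Here the bounded control is the first derivative of the measured variable, which corresponds to $m=0$ in our notation. Fan and Lynch (2006) showed that the error between neighbors must grow with the diameter. Lenzen et al. (2010) proved that the optimal growth is logarithmic. See Kuhn and Oshman (2009) and Lenzen (2025) for other error models. These are the closest results that we know of. They do not cover a bounded control that acts through two or more integrators.

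This paper makes a three-fold contribution for agents of order $m\ge1$ on connected undirected graphs, with noisy relative positions, rate-bounded disturbances and rate-limited inputs.

First, for any rate ratio $K>2$ and sufficiently fast noise-free communication, we construct a distributed controller whose spacing error is $O((\log D)^{m+1})$ (Theorem 3.6). The leader transmits nothing, and no velocity is measured.

Second, we prove that no deterministic controller does better. The bounds match in both $D$ and $K$ when $3\le K\le c\log D$ (Theorem 4.4 and Corollary 4.5). Each integrator therefore costs exactly one more factor of $\log D$. The first- and second-order agents considered by Yan and Fang have exponents two and three.

Third, we prove that linear controllers suffer polynomial growth for every fixed $K$ (Theorem 4.6).

Section 2 fixes the notation. Section 3 states the problem and analyzes the controller. Section 4 proves the lower bounds, and Section 5 concludes.

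## 2. Notation

The leader is agent $0$ and the followers are agents $1,\dots,N$. They are the vertices of a connected undirected graph, and $i\sim j$ denotes adjacency. The *depth* $|i|$ is the distance from $i$ to the leader. We assume that $D=\max_i|i|\ge2$.

Let $d(i,j)$ be the least length of a path from $i$ to $j$ whose interior vertices are followers, with $d(i,j)=\infty$ if there is none. Then $d(i,0)=|i|$, and
$$d(p,j)\le d(p,i)+d(i,j)\quad\text{whenever $i$ is a follower.}\tag{1}$$
For a vector $f=(f_0,\dots,f_N)$, let $\|f\|_\infty=\max_i|f_i|$ and $\|f\|_{\mathcal E}=\max_{i\sim j}|f_i-f_j|$.

Throughout, $m\ge1$, $n=m+1$ and $\alpha=1/n$. The letters $c,C$ denote positive constants that depend only on $m$ and may change between occurrences. Logarithms are natural. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. We also use the polynomials
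$$\phi(t)=\frac{(t+1)\cdots(t+m-1)}{(m-1)!},\qquad \psi(t)=\frac{t\,\phi(t)}{m},$$
with $\phi=1$ when $m=1$. They satisfy
$$\sum_{t\ge0}\phi(t)z^t=(1-z)^{-m},\qquad \sum_{t\ge0}\psi(t)z^t=z(1-z)^{-n}.\tag{2}$$

For $\ell>0$ and a vector $f$ with $f_0=0$, define at each follower
$$\underline f_i=\min_{0\le j\le N}\{f_j+\ell d(i,j)\},\qquad (\Pi_\ell f)_i=\max\{\underline f_i,\,-\ell|i|\},$$
and put $(\Pi_\ell f)_0=0$. This is a version of the Lipschitz envelope of McShane (1934). The followers obtain $\underline f$ in $N$ rounds of $g_i\leftarrow\min\{g_i,\min_{j\sim i}g_j+\ell\}$, starting from $g=f$ and keeping $g_0=0$.

**Lemma 2.1.** *One has $\|\Pi_\ell f\|_{\mathcal E}\le\ell$. If $f_i-f_j\le a+\ell d(i,j)$ for all $i,j$, then $\|f-\Pi_\ell f\|_\infty\le a$.*

**Proof:** By (1), both $\underline f_i$ and $-\ell|i|$ change by at most $\ell$ between adjacent followers. If $i\sim0$, then $\underline f_i\le\ell$, so $|(\Pi_\ell f)_i|\le\ell$. Under the additional hypothesis, $f_i-a\le\underline f_i\le f_i$ and $-\ell|i|\le f_i+a$. ∎

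Let $\tau_k=4^k$ and $\mathbb T_k=\tau_k\mathbb Z$. The normalized $m$-th backward difference at level $k$ is
$$\Delta_kf(t)=\tau_k^{-m}\sum_{p=0}^m(-1)^p\binom mp f(t-p\tau_k).$$

**Lemma 2.2.** *(a) If $f^{(m-1)}$ is locally Lipschitz, then $\Delta_kf(t)$ is a weighted average of $f^{(m)}$ over $[t-m\tau_k,t]$. (b) If $h<k$ and $t\in\mathbb T_k$, then $\Delta_kf(t)$ is a weighted average of $\Delta_hf$ over $\mathbb T_h\cap[t-m\tau_k,t]$. In both cases the weights are nonnegative and do not depend on $f$.*

**Proof:** A difference quotient with step $\tau_k$ is the mean of the derivative over one step. It is also the mean of $4^{k-h}$ consecutive difference quotients with step $\tau_h$. Apply each fact $m$ times. ∎

## 3. Leader-Follower Tracking under Noise and Rate Limits

This section formulates the problem, presents the controller and bounds its error.

### 3.1 Problem Formulation and Proposed Algorithm

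The agents obey
$$x_0^{(m)}=u_0,\qquad x_i^{(m)}=u_i+\delta_i,\quad i=1,\dots,N,\tag{3}$$
where $x_i\in\mathbb R$ is the position, after subtraction of any desired offset, and $\delta_i$ is a disturbance. For each neighbor $j$, follower $i$ measures
$$y_{ij}=x_i-x_j+\nu_{ij}.$$

**Assumption 3.1.** The signals $u_0$ and $\delta_i$ are $w$-Lipschitz, and $|\nu_{ij}(t)|\le\varepsilon$ for all $t\ge0$, where $w,\varepsilon>0$. The initial states and the values $u_0(0)$, $\delta_i(0)$ are arbitrary.

A choice of all these data is a *scenario*. A *controller* is any deterministic causal rule that computes the followers' inputs from all the measurements, and that gives a unique closed-loop solution on every interval $[0,t]$ in every scenario. It is *$K$-limited* if every follower's input is $Kw$-Lipschitz in every scenario. Its *spacing error* is
$$S=\sup_{\text{scenarios}}\ \limsup_{t\to\infty}\|x(t)\|_{\mathcal E}.$$
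The asymptotic tracking error of follower $i$ is then at most $|i|S$. If $K<2$, the scenario $u_0=wt$, $\delta_i=-wt$ gives $S=\infty$.

Differentiating (3) gives an equivalent model: agents of order $n$ whose inputs and disturbances are bounded in magnitude. In particular, $m=1$ also describes double integrators with bounded forces.

We take $\varepsilon$ as the unit of length and $(\varepsilon/w)^{1/n}$ as the unit of time. Thus **$w=\varepsilon=1$ in all constructions, lemmas and proofs**. The theorems are stated in the original units.

The design uses the following resources. The lower bounds of Section 4 do not depend on this assumption.

**Assumption 3.2.** The followers know $m,w,\varepsilon,K,D$ and share a clock. Adjacent followers can complete $O(N\log D)$ rounds of noise-free exchange of real numbers per unit of time.

Let $K>2$, and let $L$ be the least integer with $\tau_L^n\ge D$. Put
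$$\gamma=\min\{3,1+K/2\},\quad \sigma=3\cdot2^m,\quad \beta=20n+11\sigma,\quad a_k=\beta\tau_k,\quad \ell_k=\beta\tau_k^{-m}.$$
As in Yan and Fang (2019a), the control is an input estimate plus a position correction:
$$u_i=\hat u_i+q_i^{(m)}.\tag{4}$$
Here $\hat u_i$ estimates $u_0-\delta_i$, the input that follower $i$ needs in order to copy the leader. Measurements are sampled at integer times $t\ge0$, and the computations for sample $t$ are finished by time $t+1$. Every vector defined below has leader entry zero. Every sequence is zero at negative times.

*Position observer.* At each sample the followers run $N$ rounds of
$$\hat e_i\leftarrow\min_{j\sim i}\{\hat e_j+y_{ij}(t)+2\},\tag{5}$$
starting from $\hat e_i=+\infty$, with $\hat e_0=0$. The result $\hat e_i(t)$ estimates $e_i=x_i-x_0$. Let $Z(t)=\hat e(t)-q(t)$. The depths $|i|$ are computed once by the same iteration with unit edge lengths.

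*Input observer.* For $0\le k\le L$, let $\tilde v^k=\Delta_kZ(t)$. Follower $i$ is *high at level $k$* if
$$\max_j\{\tilde v_i^k-\tilde v_j^k-\ell_kd(i,j)\}>a_k.$$
It is *low at level $k$* if the same inequality holds for $-\tilde v^k$. Both tests are envelope computations.

Set $\hat u_i=0$ on $[0,1]$. On $[t+1,t+2)$, follower $i$ uses the *smallest* level at which it is high or low at sample $t$:
$$\dot{\hat u}_i=\begin{cases}-\gamma&\text{if it is high at that level},\\ +\gamma&\text{if it is low and not high at that level},\\ -\gamma\,\mathrm{sgn}(\tilde v_i^L)&\text{if there is no such level}.\end{cases}\tag{6}$$
Disagreement with nearby agents thus takes priority over disagreement with distant ones.

*Position correction.* The signal $Z$ is split into one component per level. Put $z^{-1}=Z$ and $z^L=0$. For $t\in\mathbb T_k$, $t\ge0$, define successively
$$f^k=\Delta_kz^{k-1},\qquad \Delta_kz^k=\Pi_{2\ell_k}f^k\ \ (k<L),\qquad b^k=f^k-\Delta_kz^k.\tag{7}$$
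The middle equation determines $z^k$ on $\mathbb T_k$ recursively in time.

Each component is then cancelled slowly, in the spirit of low-gain control (Lin and Saberi, 1993). For an integer $H\ge2$, let $Q_H(t)=\chi(t/H)\phi(t)$. By Leibniz's rule, $Q_H^{(n)}$ is supported in $[H/2,H]$, and $|Q_H^{(n)}|\le C_1H^{-2}$ with $C_1=C_1(m)$. Define
$$q_i(t)=-\sum_{k=0}^L\ \sum_{s\in\mathbb T_k,\ s\ge0}\tau_k^m\,b_i^k(s)\,Q_{H_i(k,s)}\!\left(\frac{t-s}{\tau_k}\right).\tag{8}$$
A term is *regular* if $|b_i^k(s)|\le6a_k$. Regular terms use the common horizon
$$H_i(k,s)=M:=2+\left\lceil\frac{24\beta C_1(L+1)}{K-2}\right\rceil.$$
For its $p$-th irregular term, follower $i$ chooses a horizon so long that the $n$-th derivative of that term is at most $2^{-p}(K-2)/4$ in magnitude.

A term with index $s$ vanishes for $t\le s+1$. Hence (4)–(8) define a causal controller that can be implemented under Assumption 3.2.

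### 3.2 Convergence Analysis

Define $\xi=e-q$, $\eta=\hat e-e$, and the input estimation error
$$v_i=\hat u_i+\delta_i-u_0,\qquad v_0=0.$$
Then $Z=\xi+\eta$ at the sampling times, and $\xi^{(m)}=v$. The first lemma compares $\tilde v^k$ with $v$.

**Lemma 3.3.** *At every sample, $\|\eta\|_{\mathcal E}\le3$. For integers $t\ge m\tau_L$, times $s\in[t+1,t+2]$ and $0\le k\le L$,*
$$\big|(\tilde v_i^k-\tilde v_j^k)(t)-(v_i-v_j)(s)\big|\le20n\tau_k+\sigma\tau_k^{-m}d(i,j).\tag{9}$$

**Proof:** By (5), $\eta_i$ is the shortest-path distance from $i$ to the leader for the edge lengths $2+\nu_{ij}\in[1,3]$. This gives $\|\eta\|_{\mathcal E}\le3$, and hence $\|\Delta_k\eta\|_{\mathcal E}\le\sigma\tau_k^{-m}$. Since $|\dot v_i|\le\gamma+2\le5$, Lemma 2.2(a) gives
$$|\Delta_k\xi_i(t)-v_i(s)|\le5(m\tau_k+2)\le10n\tau_k.$$
Adding these bounds proves (9). ∎

The next lemma shows that the input observer controls all distance scales with a single rate budget.

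**Lemma 3.4.** *In every scenario there is a finite time after which $\|v\|_\infty\le a_L$ and, for $0\le k\le L+1$,*
$$v_i-v_j\le2a_k+\ell_kd(i,j)\quad\text{for all }i,j.\tag{10}$$

**Proof:** Let $\Psi$ be a maximum of finitely many Lipschitz functions. At almost every time, $\dot\Psi$ equals the derivative of each function that attains the maximum. Suppose that, from some time on, these derivatives are at most $-(\gamma-2)<0$ whenever $\Psi>a$. Then $\Psi\le a$ after a finite time. We apply this principle in two steps. In both, $v$ is evaluated at a time $s\in[t+1,t+2)$, and $\tilde v^k$ at the sample $t\ge m\tau_L$.

*Step 1: the bound on $\|v\|_\infty$.* Suppose that $v_i=\max_jv_j>a_L$. Then $i$ is a follower. For every level $k$ and every $p$ with $d(p,i)<\infty$, (9) gives
$$\tilde v_p^k-\tilde v_i^k-\ell_kd(p,i)\le20n\tau_k\le a_k.$$
So $i$ is not low at any level. Also, (9) with $j=0$ gives
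$$\tilde v_i^L>a_L-20n\tau_L-\sigma\tau_L^{-m}D\ge0.$$
Therefore (6) selects $-\gamma$, and $\dot v_i\le-(\gamma-2)$. The minimum is treated symmetrically. Thus eventually $\|v\|_\infty\le a_L$, which implies (10) for $k=L+1$.

*Step 2: downward induction on $k$.* Let $k\le L$, and consider times after which (10) holds at level $k+1$. Since $\ell_{k+1}\le\ell_k/4$,
$$v_i-v_j\le8a_k+\tfrac14\ell_kd(i,j)\quad\text{for all }i,j.\tag{11}$$
Let $\Psi=\max_{i,j}\{v_i-v_j-\ell_kd(i,j)\}$. Suppose that $\Psi>2a_k$, and let $(i,j)$ attain the maximum. Then $i\ne j$, and (11) gives $d(i,j)<8\tau_k^n$.

Assume that $i$ is a follower. It is high at level $k$, because by (9)
$$\tilde v_i^k-\tilde v_j^k-\ell_kd(i,j)>2a_k-(20n+8\sigma)\tau_k\ge a_k.$$
We claim that it is not low at any level $h\le k$. Fix $p$ with $r=d(p,i)<\infty$. Maximality of $(i,j)$ and (1) imply $v_p-v_i\le\ell_kr$. There are three cases.

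- If $h<k$, then $\ell_k\le\ell_h/4$, and (9) gives
$$\tilde v_p^h-\tilde v_i^h-\ell_hr\le20n\tau_h-(\tfrac34\beta-\sigma)\tau_h^{-m}r\le a_h.$$
- If $h=k$ and $r\le11\tau_k^n$, the same quantity is at most $(20n+11\sigma)\tau_k=a_k$.
- If $h=k$ and $r>11\tau_k^n$, then by (9) and (11) it is at most
$$\big(20n+8\beta-11(\tfrac34\beta-\sigma)\big)\tau_k\le a_k.$$

This proves the claim. Hence (6) selects $-\gamma$, and $\dot v_i\le-(\gamma-2)$.

Symmetrically, if $j$ is a follower, it is low at level $k$ and not high at any level $h\le k$. So $\dot v_j\ge\gamma-2$. At least one of $i,j$ is a follower, and $v_0\equiv0$. Thus $\dot v_i-\dot v_j\le-(\gamma-2)$, and eventually $\Psi\le2a_k$. ∎

We now bound the components that the position correction must cancel.

**Lemma 3.5.** *In every scenario, after a finite time,*
$$\|b^k\|_\infty\le6a_k,\qquad \|b^k\|_{\mathcal E}\le4^n\ell_k,\qquad 0\le k\le L.$$

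**Proof:** On $\mathbb T_k$ we have $z^{k-1}=Z-\sum_{h=0}^{k-1}(z^{h-1}-z^h)$. Moreover, $\Delta_h(z^{h-1}-z^h)=b^h$ on $\mathbb T_h$. By Lemma 2.2(b), for large times,
$$f^k=\Delta_k\xi+\Delta_k\eta-\sum_{h=0}^{k-1}\bar b^h,$$
where $\bar b^h$ is an average of values of $b^h$ over the preceding $m\tau_k$ time units.

We prove the first bound by induction on $k$. The induction hypothesis gives $\sum_{h<k}\|\bar b^h\|_\infty\le2a_k$ for large times. By Lemma 2.2(a), $\Delta_k\xi$ inherits the bounds of Lemma 3.4. Since $\sigma\le\beta$, it follows that
$$f_i^k-f_j^k\le6a_k+2\ell_kd(i,j).$$
For $k<L$, Lemma 2.1 now gives $\|b^k\|_\infty\le6a_k$. For $k=L$,
$$\|b^L\|_\infty=\|f^L\|_\infty\le a_L+\sigma\tau_L^{-m}D+2a_L\le4a_L.$$

For the second bound, Lemma 2.1 and $z^L=0$ give
$$\|\Delta_kz^k\|_{\mathcal E}\le2\ell_k,\qquad0\le k\le L.\tag{12}$$
Lemma 2.2(b) then gives $\|f^k\|_{\mathcal E}\le2\ell_{k-1}=2\cdot4^m\ell_k$ for $k\ge1$. For $k=0$, (10) gives $\|f^0\|_{\mathcal E}\le3\beta+\sigma\le4\ell_0$. In both cases $\|b^k\|_{\mathcal E}\le(2\cdot4^m+2)\ell_k\le4^n\ell_k$. ∎

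**Theorem 3.6.** *Let $K>2$, and let Assumptions 3.1 and 3.2 hold. On every connected undirected graph of depth $D\ge2$, the controller (4)–(8) is $K$-limited, and*
$$S\le C\,\varepsilon\,\log D\left(1+\frac{\log D}{K-2}\right)^{m}.$$

**Proof:** *Rate limit.* At any time, at most $M$ regular terms per level contribute to $q_i^{(n)}$. Each contributes at most $6\beta C_1M^{-2}$, so their total is at most $(K-2)/4$. The irregular terms contribute at most another $(K-2)/4$. Hence $|\dot u_i|\le\gamma+(K-2)/2\le K$.

*Spacing error.* For a sequence $f$ on $\mathbb T_k$ that vanishes at negative times, define
$$\mathcal P_kf(t)=\sum_{s\in\mathbb T_k,\ s\le t}\tau_k^m\,\Delta_kf(s)\,\phi\!\left(\frac{t-s}{\tau_k}\right).$$
The polynomial $\phi$ vanishes at $-1,\dots,-(m-1)$. Together with (2), this shows that $\mathcal P_kf(t)$ is the value at $t$ of the polynomial of degree less than $m$ through the latest $m$ samples of $f$.

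Put $W=\sum_{k=0}^L\mathcal P_k(z^{k-1}-z^k)$. Since $z^{-1}=Z$, $z^L=0$ and $e=\xi+q$,
$$e=(q+W)+(\xi-\mathcal P_0Z)-\sum_{k=1}^L(\mathcal P_k-\mathcal P_{k-1})z^{k-1}.\tag{13}$$
We bound the three parts for large $t$.

By Lemma 3.5 there are only finitely many irregular terms. Once their horizons have passed, they cancel their counterparts in $W$ exactly. Writing $\theta=(t-s)/\tau_k$, we then have
$$(q+W)(t)=\sum_{k=0}^L\ \sum_{s\in\mathbb T_k,\ 0\le\theta<M}\tau_k^m\,b^k(s)\,\big(1-\chi(\theta/M)\big)\phi(\theta).$$
There are $M$ terms per level. By Lemma 3.5, each has edge seminorm at most $4^n\beta\phi(M)\le CM^{m-1}$. Thus $\|q+W\|_{\mathcal E}\le C(L+1)M^m$.

Next, (10) with $k=0$ gives $\|\xi^{(m)}\|_{\mathcal E}\le3\beta$. The remainder formula for polynomial interpolation and $\|\eta\|_{\mathcal E}\le3$ give $\|\xi-\mathcal P_0Z\|_{\mathcal E}\le C$.

Finally, $(\mathcal P_k-\mathcal P_{k-1})f(t)$ is a linear combination, with coefficients bounded by $C$, of the $4m$ samples of $f$ on $\mathbb T_{k-1}\cap(t-m\tau_k,t]$. It vanishes on polynomials of degree less than $m$. Subtract from $f$ the polynomial through the first $m$ of these samples. Each remaining sample is then a bounded combination of values of $\tau_{k-1}^m\Delta_{k-1}f$. By (12), each term of the last sum in (13) has edge seminorm at most $C$.

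Altogether, $\|x\|_{\mathcal E}=\|e\|_{\mathcal E}\le C(L+1)M^m$ after a finite time. The result follows from $L+1\le C\log D$. ∎

**Remark 1.** Take the least $k$ with $\tau_k^n\ge|i|$ in (10). In the original units this gives, after a finite time,
$$|\hat u_i-(u_0-\delta_i)|\le12\beta\,w^{m/n}(\varepsilon|i|)^{1/n}.$$
This order is optimal at every follower, by the usual indistinguishability argument for differentiators (cf. Levant, 2003). In normalized units, let $x_0=\pm|i|\sin(t/|i|^{\alpha})$, and let each follower $j$ drift by the fraction $\max\{1-|j|/|i|,0\}$ of this motion. Noise can hide both motions, while $u_0-\delta_i$ has amplitude $|i|^{\alpha}$. •

**Remark 2.** The function $\Psi$ in Lemma 3.4 is of the type used in gradient clock synchronization (Kuhn and Oshman, 2009; Lenzen et al., 2010). There the slopes form an arithmetic progression. Here they form a geometric one, which is why the input estimate carries no logarithmic loss. Unlike the observer of Yan and Fang (2019a), ours uses $w$. If the followers know only their own rate limit $\mu$ and that $w\le\mu/3$, they can use $\mu/3$ in place of $w$ and still obtain $S\le C\varepsilon(\log D)^{m+1}$. •

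## 4. Limits of Leader-Follower Tracking

This section proves lower bounds, first for arbitrary controllers and then for linear ones.

For a follower $i$, let $U_i$ be the $m$-fold integral of $u_i$ from time $0$, and put $U_0=0$. The signals
$$y_{ij}^\circ=y_{ij}-U_i+U_j$$
depend only on the scenario. By causality and uniqueness, $y^\circ$ on $[0,t]$ determines the followers' inputs on $[0,t]$. Fix a shortest path $0=i_0,i_1,\dots,i_D$ to a deepest follower, so that $|i_r|=r$.

### 4.1 Arbitrary Controllers

The adversary follows a random walk along this path toward the leader. After a jump of length $J$, it reveals that the disturbance near the landing point has changed by an amount of order $J^\alpha$. Noise has hidden this change until then. Such a jump has probability of order $J^{-1-\alpha}$, so all $\log D$ dyadic scales contribute equally. We first construct the hidden changes.

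A *kick* has an integer time $s$, an integer width $J\ge1$, an integer center $\rho\ge J$ and a sign $\varsigma$. Put $T=J^\alpha$ and $\Lambda(r)=\max\{1-2|r-\rho|/J,0\}$. Its *apparent* and *true* displacements at depth $r$ are, respectively,
$$\varsigma\kappa T\Lambda(r)\,\psi(t-s)\,\mathbf 1_{t\ge s}\qquad\text{and}\qquad\varsigma\kappa T\Lambda(r)\,\psi(t-s)\,\chi\!\left(1+\frac{t-s}{T}\right),$$
where $\kappa>0$ is a constant. They agree outside the *box* $[s-T,s]\times(\rho-J/2,\rho+J/2)$.

A list of kicks is *admissible* if its boxes are pairwise disjoint, lie in $t>0$, and only finitely many of them meet any bounded time interval. Let $P(t,r)$ be the sum of its apparent displacements.

**Lemma 4.1.** *There is a $\kappa=\kappa(m)>0$ such that every admissible list yields a scenario with $x_0\equiv0$ and*
$$y_{ij}^\circ(t)=P(t,|i|)-P(t,|j|).\tag{14}$$
*In this scenario, the inputs and measurements on $[0,t]$ depend only on the kicks with $s<t$.*

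**Proof:** Let $\tilde P$ be the sum of the true displacements. Both $P$ and $\tilde P$ vanish at depth $0$. Start all agents at rest at the origin, and set
$$u_0=0,\qquad\delta_i=\partial_t^m\tilde P(t,|i|),\qquad\nu_{ij}=(P-\tilde P)(t,|i|)-(P-\tilde P)(t,|j|).$$
Then (14) holds. It remains to check Assumption 3.1.

On $[-T,0]$ we have $|\psi|\le T^m$ and $|\psi^{(p)}|\le CT^{m-p}$. By Leibniz's rule, the $n$-th time derivative of a true displacement is at most $C_2\kappa$ in magnitude, where $C_2=C_2(m)$. It vanishes outside the box, because $\psi^{(n)}=0$. Disjointness gives $|\dot\delta_i|\le C_2\kappa$.

One kick contributes at most $\kappa T^{m+1}\cdot2/J=2\kappa$ to $\nu_{ij}$. At any time at most two kicks contribute, one for each endpoint of the edge. So $\kappa=\min\{1/4,1/C_2\}$ suffices.

The last assertion follows from (14) and $\psi(0)=0$. ∎

The jumps follow the distribution of Sibuya (1979), defined by
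$$(1-z)^\alpha=1-\sum_{j\ge1}p_jz^j.$$
Write $\bar p_j=1-\sum_{h=1}^jp_h$.

**Lemma 4.2.** *The $p_j$ form a probability distribution, and*
$$\tfrac12(j+1)^{-\alpha}\le\bar p_j\le(j+1)^{-\alpha}\quad(j\ge0),\qquad p_j\ge\tfrac\alpha2\,j^{-1-\alpha}\quad(j\ge1).$$

**Proof:** The number $\bar p_j$ is the coefficient of $z^j$ in $(1-z)^{\alpha-1}$. Hence $\bar p_j=\prod_{h=1}^j(1-\alpha/h)$ and $p_j=\alpha\bar p_{j-1}/j$. For the upper bound, use $1-\alpha/h\le e^{-\alpha/h}$. For the lower bound, use $1-\alpha\ge1/2$, and $1-\alpha/h\ge(1-1/h)^\alpha$ for $h\ge2$. ∎

The next lemma forces a large error after any finite history. Put $c_1=\kappa\alpha/256$.

**Lemma 4.3.** *Let $K\ge1$ and $D>4$, and suppose that*
$$\lambda:=\frac{3K}{c_1\log(D/4)}\le\frac12.$$
*Fix a $K$-limited controller, an integer $t_*\ge n$, and a finite admissible list whose kick times are at most $t_*$. Then there is an integer $t>t_*$ and an admissible extension of the list, by finitely many kicks with times in $(t_*,t)$, such that $|y_{ij}(t)|>K\lambda^{-n}$ on some edge.*

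**Proof:** *Step 1: random kicks.* Let $t_0=t_*+D$. For integers $t>t_0$, take independent random variables $J_t$ with
$$\Pr(J_t=0)=1-\lambda,\qquad\Pr(J_t=j)=\lambda p_j\quad(j\ge1).$$
Put $R_{t_0}=D$ and $R_t=R_{t-1}-J_t$. Add a kick with time $t$, width $J_t$ and center $R_t$ exactly when
$$1\le J_t\le R_{t-1}/2\quad\text{and}\quad J_s\le J_t\ \text{ for all integers }s>t_0\text{ with }t-J_t^\alpha\le s<t.\tag{15}$$
All new kicks have the same sign $\varsigma$, chosen in Step 2. Let $G_t=\kappa J_t^\alpha$ if there is a kick at time $t$, and $G_t=0$ otherwise.

Every outcome gives at most $D$ new kicks, and their boxes lie in $t>t_*$. To see that these boxes are disjoint, consider new kicks at times $s<t$. If $J_s>J_t$, then (15) gives $s<t-J_t^\alpha$, so the time intervals are disjoint. If $J_s\le J_t$, then
$$R_s-J_s/2\ge R_{t-1}-J_t/2=R_t+J_t/2,$$
so the open depth intervals are disjoint. The extended list is therefore admissible.

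Suppose that $|y_{ij}(t)|>K\lambda^{-n}$ for some outcome, edge and integer $t>t_0$. Then we keep only the kicks before $t$, and the lemma follows from Lemma 4.1. So assume, for a contradiction, that
$$|y_{ij}(t)|\le K\lambda^{-n}\quad\text{for all outcomes, edges and integers }t>t_0.\tag{16}$$

*Step 2: an upper bound on the total kick.* Define $X(t,r)=U_{i_r}(t)+P(t,r)$ for $1\le r\le D$, and $X(t,r)=0$ for $r\le0$. Let
$$(\nabla X)(t,r)=X(t,r)-X(t-1,r),\qquad(\mathsf HX)(t,r)=X(t,r-1).$$
By (14), $(1-\mathsf H)X(t,r)=y_{i_ri_{r-1}}(t)$ for $1\le r\le D$. The shift $\mathsf H$ is nilpotent on functions of $r\le D$ that vanish for $r\le0$. Consequently,
$$\mathcal A:=\lambda\Big(1-\sum_{j\ge1}p_j\mathsf H^j\Big)\quad\text{satisfies}\quad\mathcal A^n=\lambda^n(1-\mathsf H).$$
Define
$$F=\sum_{h=0}^m\mathcal A^h\nabla^{m-h}X.$$
Since $\mathcal A$ and $\nabla$ commute,
$$(\nabla-\mathcal A)F=\nabla^nX-\lambda^n(1-\mathsf H)X.\tag{17}$$
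The number $F(t_0,D)$ does not depend on the new kicks. Choose $\varsigma$ so that $\varsigma F(t_0,D)\ge0$.

Let $\mathbb E_t$ denote expectation given the jumps up to time $t$. By Lemma 4.1, these jumps determine $F(t+1,\cdot)$. Since $J_{t+1}$ is independent of them,
$$\mathbb E_tF(t+1,R_{t+1})-F(t,R_t)=\big((\nabla-\mathcal A)F\big)(t+1,R_t).\tag{18}$$
If $R_t\le0$, the right side is zero and $G_t=0$. If $R_t=r\ge1$, then (2) shows that only a kick at time $t$ contributes to $\nabla^nP(t+1,r)$, and that it contributes $\varsigma G_t$. By (17), the right side of (18) is then
$$\varsigma G_t+\nabla^nU_{i_r}(t+1)-\lambda^ny_{i_ri_{r-1}}(t+1).$$
The second term is an average of $\dot u_{i_r}$, so its magnitude is at most $K$. By (16), the third also has magnitude at most $K$.

By Lemma 4.2, each jump is at least $D$ with probability at least $\lambda D^{-\alpha}/2$. Hence $\Pr(R_t\ge1)$ decays geometrically, and
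$$\sum_{t\ge t_0}\Pr(R_t\ge1)\le2D^\alpha/\lambda.$$
The rate limit and the bound on the number of kicks show that $|F|$ grows at most polynomially in $t$, uniformly over outcomes. Since $F=0$ for $r\le0$, it follows that $\mathbb EF(t,R_t)\to0$.

Multiply (18) by $\varsigma$, take expectations and sum over $t\ge t_0$. Using $\varsigma F(t_0,D)\ge0$, we obtain
$$\sum_t\mathbb EG_t\le\frac{4KD^\alpha}{\lambda}=\frac43c_1D^\alpha\log(D/4).\tag{19}$$

*Step 3: a lower bound on the total kick.* By Lemma 4.2,
$$\mathbb E\min\{J_t,D\}=\lambda\sum_{j=0}^{D-1}\bar p_j\le2\lambda D^{1-\alpha}.$$
Consider an integer $t$ with $0\le t-1-t_0\le D^\alpha/(16\lambda)$. Markov's inequality, applied to the sum of the truncated jumps, gives $\Pr(R_{t-1}<D/2)\le1/4$.

Fix $1\le j\le D/4$. A jump larger than $j$ occurs in $[t-j^\alpha,t)$ with probability at most $j^\alpha\lambda\bar p_j\le\lambda\le1/2$. So with probability at least $1/4$ there is no such jump and $R_{t-1}\ge D/2$. By independence, a kick of width $j$ occurs at time $t$ with probability at least $\lambda p_j/4$. Therefore
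$$\mathbb EG_t\ge\frac{\kappa\lambda}{4}\sum_{j\le D/4}j^\alpha p_j\ge\frac{\kappa\alpha\lambda}{8}\log(D/4).$$
There are at least $D^\alpha/(16\lambda)$ such times $t$. Hence
$$\sum_t\mathbb EG_t\ge2c_1D^\alpha\log(D/4),$$
which contradicts (19). ∎

**Theorem 4.4.** *There is a $c=c(m)\in(0,1]$ with the following property. Under Assumption 3.1, on every connected undirected graph of depth $D$ and for $1\le K\le c\log D$, every $K$-limited controller has*
$$S\ge c\,\varepsilon\,\frac{(\log D)^{m+1}}{K^m}.$$
*This remains true if the leader is known to be at rest and all followers start at rest in exact formation.*

**Proof:** For small $c$, the hypothesis gives $D\ge16$, $\log(D/4)\ge\frac12\log D$ and $\lambda\le1/2$. Start with the empty list and $t_*=n$. Apply Lemma 4.3 repeatedly, each time taking the time just obtained as the new $t_*$.

The union of these lists is admissible, and later kicks do not affect earlier measurements. In the resulting scenario, $|y_{ij}(t)|>K\lambda^{-n}$ on some edge at arbitrarily large times. Since the noise is at most $1$ and $K\lambda^{-n}\ge4$,
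$$S\ge\tfrac12K\lambda^{-n}\ge\tfrac12(c_1/6)^n\,\frac{(\log D)^n}{K^{m}}.\qquad∎$$

Combining Theorems 3.6 and 4.4 gives the main result.

**Corollary 4.5.** *Let Assumption 3.1 hold and let $3\le K\le c\log D$. On every connected undirected graph of depth $D$, the infimum $S^*$ of the spacing error over all $K$-limited controllers satisfies*
$$c\,\varepsilon\,\frac{(\log D)^{m+1}}{K^m}\le S^*\le C\,\varepsilon\,\frac{(\log D)^{m+1}}{K^m}.$$
*Under Assumption 3.2, the distributed controller (4)–(8) achieves the upper bound.*

**Remark 3.** In this range, broadcasting the leader's true input or centralizing the computation improves on the input observer by at most a constant factor. For double integrators with force limit $Kw$, the optimal order is $\varepsilon(\log D)^2/K$. Thus bounded forces and sensor noise rule out a spacing bound that is independent of the network size, whatever the communication speed. This is a continuous-time impossibility result of the kind anticipated by Farnam and Sarlette (2018), and it does not require identical controllers. •

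**Remark 4.** The walk $R_t$ is a discrete version of a one-sided stable process of index $1/n$. It is known that powers of the generator link stable processes to higher-order differential equations; see DeBlassie (2004) for the symmetric case. In (17) this link eliminates all intermediate time derivatives. Only the input rate and the spacing remain, and these are the two quantities that the controller must keep bounded. •

### 4.2 Linear Controllers

Yan and Fang (2019a) give both a sign-based input observer and a simpler linear one. We now show that nonlinearity is necessary for polylogarithmic accuracy.

Call a controller *linear* if the followers' closed-loop inputs depend linearly on $y^\circ$. It may be centralized and time-varying. Since initial errors are unbounded, we impose the rate limit only asymptotically.

**Theorem 4.6.** *Let Assumption 3.1 hold and let $K\ge1$. Suppose that a linear controller produces locally Lipschitz inputs with $\operatorname{ess\,lim\,sup}_{t\to\infty}|\dot u_i(t)|\le Kw$ for every follower in every scenario. Then, on every connected undirected graph of depth $D$,*
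$$S\ge\frac{\varepsilon}{404K}\left(\frac D4\right)^{1/(89K)}.$$

**Proof:** Noise can hide a common initial offset $\pm1$ of all followers, so $S\ge1$. We may therefore assume that $D\ge4$ and $S<\infty$.

Consider signals of the form (14) for a general smooth real profile $P$. If $|\partial_t^nP|\le1$, they arise from a noise-free scenario with $x_i=U_i+P(t,|i|)$ for all agents. If $|P(t,r)-P(t,r-1)|\le1$, they arise from noise alone. Complex profiles are handled through their real and imaginary parts, at the cost of a factor $2$.

*Step 1: three bounds on the frequency response.* Let $\omega>0$ and $\theta\in(0,\pi]\cap\frac{2\pi}D\mathbb Z$. Let $u$ be the response to $P=(\mathrm i\omega)^{-n}e^{\mathrm i(\omega t+\theta r)}$. Fix a smooth probability density $\varrho$ supported in $[1,2]$, and define
$$\Gamma_T(\omega,\theta)=\int\frac{\varrho(t/T)}{T}\,\frac1D\sum_{r=1}^D\dot u_{i_r}(t)\,e^{-\mathrm i(\omega t+\theta r)}\,dt.$$
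Below, $o(1)$ refers to $T\to\infty$.

In the noise-free scenario, let $\bar x(t)=D^{-1}\sum_{r=1}^Dx_{i_r}(t)e^{-\mathrm i\theta r}$. The partial sums of $e^{-\mathrm i\theta r}$ have modulus at most $\pi/\theta$, and the full sum is zero. Summation by parts gives $\limsup|\bar x|\le2\pi S/\theta$. Moreover,
$$1+\Gamma_T=\int T^{-1}\varrho(t/T)\,e^{-\mathrm i\omega t}\,\bar x^{(n)}(t)\,dt.$$
Integrating by parts $n$ times gives the first inequality below. The second follows by viewing the same signals as noise of amplitude at most $\theta/\omega^n$:
$$|1+\Gamma_T|\le\frac{2\pi S\omega^n}{\theta}+o(1),\qquad|\Gamma_T|\le\frac{2K\theta}{\omega^n}+o(1).\tag{20}$$

Next, every finite sum $g(t,r)=\sum g_{\omega,\theta}e^{\mathrm i(\omega t+\theta r)}$ over such frequencies satisfies
$$\Big|\sum g_{\omega,\theta}\,\Gamma_T(\omega,\theta)\Big|\le2K\sup_{t\in\mathbb R,\,r\in\mathbb Z}|g|+o(1).\tag{21}$$
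To see this, apply the combination of exponential profiles with $\partial_t^nP=g(t-s,r-\rho)$. Evaluate $\dot u_{i_\rho}(s)$, and average over $(s,\rho)$ with the weights used in $\Gamma_T$. The result is the sum on the left. The asymptotic rate bound is uniform over the translates of $g$. Indeed, they form a bounded set in a finite-dimensional space whose basis elements have eventually bounded responses $\dot u$, so a finite-net argument applies.

*Step 2: a bounded test function.* Let $B=\lceil128\pi KS\rceil\le404KS$, and let $J$ be the largest integer with $4B^J\le D$. For $0\le j\le J$, put
$$\theta_j=\frac{2\pi B^j}{D},\qquad\Theta_j=[\theta_j,2\theta_j)\cap\tfrac{2\pi}D\mathbb Z,\qquad\Phi_j(r)=B^{-j}\sum_{\theta\in\Theta_j}e^{\mathrm i\theta r}.$$
These functions are $D$-periodic, and $\Phi_j(0)=1$. For $0<|r|\le D/2$,
$$|\Phi_j(r)-1|\le2\theta_j|r|,\qquad|\Phi_j(r)|\le\frac{\pi}{\theta_j|r|}.$$
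Use the first bound when $\theta_j|r|\le1$ and the second otherwise. Summing the two geometric series gives
$$\sum_{j=1}^J|\Phi_j-\Phi_{j-1}|\le1+2(4+2\pi)<22.$$

Choose $\omega_j^n=\theta_j/(8\pi S)$. By (20), up to $o(1)$, the value $\Gamma_T(\omega_j,\theta)$ is within $1/4$ of $-1$ for $\theta\in\Theta_j$, and within $1/4$ of $0$ for $\theta\in\Theta_{j-1}$. Apply (21) to
$$g=\sum_{j=1}^Je^{\mathrm i\omega_jt}(\Phi_j-\Phi_{j-1}).$$
Taking real parts gives $J/2\le44K$. Hence $D<4B^{J+1}\le4B^{89K}$, which proves the theorem. ∎

## 5. Conclusion

With noisy relative positions, rate-bounded disturbances and a rate ratio $3\le K\le c\log D$, the optimal spacing error of agents of order $m$ on a connected undirected graph is of order $\varepsilon(\log D)^{m+1}/K^m$. The graph enters only through its depth. With sufficiently fast communication, an input-observer-based controller attains this order, whereas linear controllers incur polynomial growth for fixed $K$.

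These are asymptotic results. The constants have not been optimized, and the lower bounds become numerically significant only for very large $D$. The sharp dependence on $K$ as $K\downarrow2$ and for $K>c\log D$ is not determined here. Directed graphs and a fixed communication speed are also left open.
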